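# Primitive recursive growth is decidable for size abstractions of logic programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decidable classes of answer set programs with function symbols, such as the class FP2 of Baselice and Bonatti, are recognized from comparisons between term sizes and from the propagation of bindings. We determine how much such information says about the growth of terms during inference. We model it by *size programs*: Horn clauses over the natural numbers, with unrestricted recursion, whose constraints are comparisons, input bounds, and bounds $x\le f(y)$ for an unspecified polynomial $f$. It is decidable, and EXPTIME-complete, whether the answers of a size program have a primitive recursive bound for every such $f$. If they do, the optimal level of the Grzegorczyk hierarchy (polynomial, elementary, and so on) is computable. If they do not, growth is at least Ackermannian for some $f$. This yields a decidable class FPR of normal programs that strictly contains FP2, admits odd cycles, and has decidable ground inference. Each member comes with a computable bound on its relevant atoms, whose level is optimal for its size abstraction. We also show that no algorithm decides the consistency of arbitrary finitary programs, and that polynomial growth is undecidable for test-free loop programs with addition, resets and exact increments.

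**Keywords:** Answer set programming with function symbols, Finitary programs, Norms, Size-change analysis, Grzegorczyk hierarchy.

## 1 Introduction

Function symbols give answer set programming recursive data structures, at the price of undecidability. Finitary programs (Bonatti 2004) allow a ground query to be answered from a finite relevant part of the program. However, the class is undecidable, and the inference procedure must be given the atoms that lie on odd cycles (Bonatti 2008). Baselice and Bonatti (2010) avoid both problems with the class FP2. They compare the sizes of selected arguments in recursive calls, and they check that bindings propagate through rule bodies. Their open questions include the complexity of inference and the design of stronger recognizers.

Both questions lead to the same problem: *given the size comparisons and binding facts of a program, what is the best bound on its relevant atoms that follows from them?* The answer can be a polynomial, a tower of exponentials, or Ackermann's function. It cannot be read off the nesting of the rules, because comparisons derived in one predicate may limit the recursion of another.

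We solve this problem throughout the primitive recursive range, reading a binding fact as a polynomial bound between sizes. An algorithm decides whether a primitive recursive bound follows and, if so, finds its least level in the Grzegorczyk hierarchy (Theorem 3.3). It handles nonlinear, nested and mutual recursion, local variables, and programs whose top-down evaluation does not terminate. The exact growth analyses known to us concern models without nested recursion (Section 8).

The result gives a class FPR that extends FP2 without modes, body orderings or a separate component for odd cycles. It accepts exactly the programs whose size abstraction has a primitive recursive bound.

After the preliminaries, Section 3 defines size programs and states the main theorem. Section 4 introduces a finite game, and Section 5 turns the strategies of its two players into upper and lower bounds. Section 6 defines FPR and studies inference. Section 7 proves two undecidability results, one of which shows that the missing general algorithm for odd cycles does not exist. Related work and conclusions come last.

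## 2 Preliminaries and notation

**Programs.** We consider finite normal programs over a finite signature, under the stable model semantics. The dependency graph of a ground program has an edge from the head of each rule to each of its body atoms. The edge is negative if the atom is negated. An atom is *odd-cyclic* if it lies on a closed path with an odd number of negative edges. A program is *finitary* if, in its ground instantiation, each atom reaches finitely many atoms and finitely many atoms are odd-cyclic.

We use two facts about ground normal programs.

- If each atom reaches finitely many atoms and none is odd-cyclic, then there is a stable model (Fages 1994; Bonatti 2004).
- Let $V$ be a set of atoms closed under dependency. The stable models are the unions $M\cup M'$, where $M$ is a stable model of the rules with heads in $V$, and $M'$ is a stable model of the other rules partially evaluated by $M$ (Lifschitz and Turner 1994).

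**Norms.** The norm $|\vec t\,|$ of a term vector is its number of occurrences of variables, constants and function symbols. The norm of an atom is that of its argument vector. A *selection* of an atom is a subsequence of its arguments.

**Growth.** Let $F_0(a)=a+1$ and $F_{k+1}(a)=F_k^{a+1}(a)$, where superscripts on functions denote iteration. Thus $F_1(a)=2a+1$, $F_2$ is exponential, and $F_3$ is a tower. A function has *level at most 1* if it is bounded by a polynomial. For $k\ge2$, it has *level at most $k$* if it is bounded by $F_k^e$ for some constant $e$.

Level at most $k$ means having a bound in the Grzegorczyk class $\mathcal E^{k+1}$. In particular, level 2 corresponds to elementary bounds, and the finite levels together correspond to primitive recursive bounds (see Schmitz 2016).

**Games.** In a game on a finite graph with an $\omega$-regular winning condition, one player has a computable finite-memory winning strategy (Büchi and Landweber 1969). The *states* of the strategy are the reachable pairs of a position and a memory content. They form a finite graph whose edges are moves. To *pump* a cycle of this graph is to reach it and then repeat it forever. The owner of the strategy wins the resulting play.

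## 3 Size programs and their levels

**Definition 3.1.** A *size program* $S$ is a finite set of clauses
$$A\leftarrow\varphi,\ B_1,\dots,B_r\qquad(r\ge0)$$
with a distinguished unary predicate $g$. All arguments of atoms are variables. The constraint $\varphi$ is a positive Boolean combination of formulas
$$x<y,\qquad x\le y,\qquad x\trianglelefteq y,\qquad \mathit{in}(x).$$

Variables range over $\mathbb N$. Throughout, $f$ denotes a polynomial with natural coefficients such that $f(a)\ge a$. Given $f$ and an input bound $n$, read $x\trianglelefteq y$ as $x\le f(y)$, and $\mathit{in}(x)$ as $x\le n$. Let $M_{f,n}$ be the least model of $S$, and put
$$\Gamma_f(n)=\sup\{a: g(a)\in M_{f,n}\}\in\mathbb N\cup\{\infty\},$$
with $\sup\emptyset=0$. The *level* of $S$ is the least $k\ge1$ such that $\Gamma_f$ has level at most $k$ for every $f$. If there is no such $k$, the level is $\omega$.

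**Example 3.2.** Take the following clauses, for $1\le j<k$:
$$
\begin{array}{ll}
p_1(x,y)\leftarrow y\trianglelefteq x, & p_{j+1}(x,y)\leftarrow q_j(x,x,y),\\
q_j(c,x,y)\leftarrow y\le x, & q_j(c,x,y)\leftarrow c'<c,\ p_j(x,z),\ q_j(c',z,y),\\
g(y)\leftarrow \mathit{in}(x),\ p_k(x,y).
\end{array}
$$
The predicate $p_{j+1}$ iterates $p_j$ at most $x$ times, so the level is $k$. For $k\ge2$, weakening $c'<c$ to $c'\le c$ changes the level to $\omega$.

**Theorem 3.3 (Main theorem).**

1. The level of a size program is computable. Deciding whether it is finite is EXPTIME-complete. So is deciding whether it is at most $k$, for $k\ge1$ given in unary.
2. If the level is at most $k$, a bound of level at most $k$ for $\Gamma_f$ can be computed from $S$ and $f$.
3. If the level exceeds $k\ge1$, there are a constant $c$ and a polynomial $f$ such that
$$\Gamma_f\big(2^{N^c}\big)\ \ge\ 2^{F_{k+1}(N)}\qquad\text{for all }N\ge\max(k,2).\tag{1}$$
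If the level is $\omega$, the same $c$ and $f$ work for all $k$. In particular, $\Gamma_f(2^{N^c})\ge F_N(N)$ for all $N\ge2$.

The proof occupies the next two sections. Fix $S$, let $v\ge1$ bound the number of variables in a clause, and put $K=4v+3$.

## 4 A game on sizes

Prover tries to derive a large answer, and Refuter measures Prover's numbers against thresholds. Neither player names any number. They only record how numbers and thresholds are ordered.

### 4.1 Boards, rounds, and threads

A *board* is a finite linear order whose points are *values* and *marks*. There are at most $K$ marks, and the highest is called $\top$. Any two distinct marks have a *grade* $d(u,w)=d(w,u)$, subject to
$$d(u,w)=\max\big(d(u,u'),d(u',w)\big)\qquad\text{whenever }u<u'<w.$$
Hence fewer than $K$ different grades are present.

In the game $G_k$, grades belong to $\{1,\dots,k\}$. In the game $G_\omega$, they are rational numbers, and only the order of the present grades is recorded. Intuitively, one application of $f$ passes at most one mark, and grade $j$ stands for a distance of level $j$.

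A play starts with the mark $\top$ and one value above it, which is the argument of the current atom $g(x)$. Each *round* has three phases.

1. Prover chooses a clause and assigns its variables to values, so that its head becomes the current atom. For this purpose he may insert new values anywhere. If no clause fits, he loses.
2. Refuter makes any number of moves. She may erase a mark other than $\top$. She may also *announce* a new mark below $\top$, giving its place among the marks and its grades. Prover then places that mark among the values, consistently with the announcement. Grades between existing marks never change.
3. When Refuter stops, the constraint is evaluated as described below. If it is false, Prover loses. Otherwise Refuter chooses a body atom as the new current atom, and she loses if there is none. Values that are not arguments of that atom are erased.

Comparisons are evaluated in the order of the board. The formula $\mathit{in}(x)$ holds if no mark is below $x$. The formula $x\trianglelefteq y$ holds unless there are marks $u,w$ with $y<u<w<x$.

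An erased object never returns, and anything later put in its place counts as new. This also applies to a grade that ceases to be present. Each step therefore extends or restricts each of three linear orders: the values, the marks and the grades. In particular, objects of the same sort at consecutive times can be compared.

A *thread* is a sequence $(x_t)_{t\ge t_0}$ of objects of one sort, with $x_t$ present at time $t$, that is nondecreasing or nonincreasing and changes infinitely often. Its changes are called *jumps*. An *anchor* is a mark that is never erased and that has a value thread staying below it.

**Definition 4.1.** Refuter wins an infinite play if the following conditions hold.

- **(W1)** There are infinitely many rounds.
- **(W2)** Either there is no mark thread, or there is an anchor $z$ such that every mark thread $(u_t)$ eventually stays above $z$ and satisfies
$$d(u_t,u_{t+1})<d(z,u_t)$$
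at all but finitely many jumps.
- **(W3)** There is no grade thread.

Condition (W3) is automatic in $G_k$. The idea behind (W2) is that actual numbers below a fixed threshold can move monotonically only a limited number of times. While they do so, Refuter may use up thresholds, provided that these are close together compared with their distance from the anchor.

**Lemma 4.2.** The games $G_k$ and $G_\omega$ are finite $\omega$-regular games. Their winners can be found in exponential time, with $k$ in unary.

*Proof.* Take boards up to isomorphism, and keep the marks in $K$ named registers. There are exponentially many positions.

A nondeterministic Büchi automaton that reads the moves can follow a thread by remembering its direction and the rank of its current element. Hence each of the following properties has such an automaton with polynomially many states:

- there are infinitely many rounds;
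- there is a mark thread;
- there is a grade thread;
- a given register eventually holds an anchor;
- some mark thread violates the requirement of (W2) with respect to a given register.

The winning condition is a Boolean combination of these $2K+3$ properties. Determinize the automata into parity automata, take their product, and apply the latest appearance record construction. The result is a parity game of exponential size with polynomially many priorities, which can be solved in exponential time (see Grädel et al. 2002). ∎

### 4.2 Numbering a tree of orders

Both strategies will be converted into actual numbers by the next lemma.

Consider a finitely branching rooted tree whose nodes $t$ carry finite linear orders $L_t$. Along each edge, one of the two orders is a suborder of the other. The points are partitioned into *classes*, which are convex in every $L_t$. The nodes containing a given point form a connected set, and so do the nodes meeting a given class. We call this a *tree of orders*. When no classes are specified, each point is a class by itself.

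**Lemma 4.3.** Suppose that each $L_t$ has at most $s$ points and that the nodes are coloured with at most $m$ colours. Then at least one of the following holds.

1. There is a map $h$ from the points to $\{1,\dots,2^{ms}\}$ that is nondecreasing on each $L_t$ and separates points of $L_t$ that lie in different classes.
2. There are a downward path $t_0,\dots,t_r$ whose ends have the same colour, and a monotone sequence of points $x_i\in L_{t_i}$, such that $x_0$ and $x_r$ have the same rank in their orders and lie in different classes.

*Proof.* We first extend all the $L_t$ to one linear order in which classes are convex. Visit the nodes breadth first, and insert their new points one at a time. Let $x$ be new in $L_t$, and let $p,q$ be its nearest neighbours below and above among the points of $L_t$ already inserted, where these exist.

If the class of $x$ already has an inserted point, it has one in $L_t$, by connectedness. By convexity it contains $p$ or $q$, and we put $x$ next to that point. Otherwise $p$ and $q$ are not in the same class. We then put $x$ just after the class of $p$, or first if there is no $p$.

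A *chain* is a finite increasing sequence of points in which any two consecutive points occur together in some $L_t$. Let $h(x)$ be the supremum of the number of classes met by a chain ending at $x$. If $h\le2^{ms}$ everywhere, then alternative 1 holds. So assume that some chain meets at least $2^{ms}$ classes.

The *birth node* of a point is the node of least depth containing it. We claim that a chain meeting at least $2^i$ classes has $i+1$ points, in distinct classes, whose birth nodes lie on one branch. This is clear for $i=0$.

Consecutive points of a chain have birth nodes that are comparable in the tree. Hence a point $x$ whose birth node has least depth is born at an ancestor, possibly improper, of all the other birth nodes. Delete the class of $x$ from the chain. One of the two remaining pieces meets at least $2^{i-1}$ classes, and the claim follows by induction.

Among the resulting $ms+1$ points, two points $x,y$ agree on the colour of the birth node and on their rank there. Let $t_0,\dots,t_r$ be the downward path from the birth node of $x$ to that of $y$. By symmetry, assume $x<y$.

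The nodes containing points of a given chain form a connected set. So every chain from $x$ to a point of $L_{t_i}$ meets each of $L_{t_0},\dots,L_{t_i}$. Let $x_i$ be the least point of $L_{t_i}$ that lies on a chain from $x$ to $y$. Then $x_0=x$. A chain from $x$ to $x_{i+1}$ meets $L_{t_i}$, so $x_i\le x_{i+1}$. Replacing $x_r$ by $y$ gives alternative 2. ∎

## 5 From strategies to growth rates

### 5.1 Upper bounds

**Lemma 5.1.** If Refuter wins $G_k$, with $k$ finite, then a bound of level at most $k$ for $\Gamma_f$ can be computed from $S$ and $f$.

*Proof.* Fix $f$, $n$, and a winning strategy $\sigma$ with $m$ states. Put
$$c=2^{mK},\qquad R(a)=2^{\,mK2^K(a+2)^v},$$
$$T_1(a)=f(a)+1,\qquad T_{j+1}(a)=T_j^{R(a)}(a)\quad(1\le j<k).$$
We shall prove that $\Gamma_f(n)<T_k^c(n)$.

This suffices. The function $T_1$ is a polynomial, and $T_2$ is elementary. If $j\ge2$ and $T_j\le F_j^e$, then
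$$T_{j+1}(a)\le F_j^{eR(a)}(a)\le F_{j+1}\big(a+eR(a)\big),$$
which has level at most $j+1$. Each level is closed under composition.

*Intervals.* Call $[n,T_k^c(n))$ the $(k+1)$-interval. Divide it into $c$ consecutive $k$-intervals of the form $[a,T_k(a))$. For $j<k$, divide each $(j+1)$-interval $[a,T_{j+1}(a))$ into $R(a)$ consecutive $j$-intervals in the same way.

Suppose that $g(b)\in M_{f,n}$ with $b\ge T_k^c(n)$. Let Prover follow a finite derivation of $g(b)$ against $\sigma$, so that each value is an actual number. He will assign each mark, when it is announced, to a 1-interval $[a,f(a)+1)$, and place it at $a+\frac12$. The mark $\top$ is assigned at the start. He maintains the following invariant for $1\le j\le k+1$:

> $(*_j)$ If $u<w$ are present marks, then the $j$-interval of $u$ precedes or equals that of $w$. The two intervals differ if $d(u,w)\ge j$.

Assume for the moment that this can be done. By $(*_1)$, distinct marks occupy distinct 1-intervals, in the right order. If $y<u<w<x$ and $u$ is at $a+\frac12$, then $x>f(a)\ge f(y)$. Also, every mark is above $n$. So each constraint of the derivation is true on the board, and Prover never loses in finite time. The derivation is finite, so either Refuter reaches an empty body or (W1) fails. This contradicts the choice of $\sigma$.

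*Annotated paths.* To maintain the invariant, Prover looks ahead in the graph of $\sigma$. Fix $j<k$ and a $(j+1)$-interval $I$ starting at $a$. An *annotated path* is a path in that graph on which each value has a fixed label in $\{0,\dots,a+1\}$, and each mark is once and for all *inside* or *outside*. At every state we require:

- the inside marks are nonempty and consecutive among the marks, and their mutual grades are at most $j$;
- the labels are strictly increasing on the values whose label is at most $a$;
- if a placed mark is below the inside marks, then every value below it has label at most $a$.

The annotated paths from a given annotated state form a tree of orders, with $L_t$ the inside marks. A new inside mark joins the class of a present inside mark at grade less than $j$ from it, if there is one. Otherwise it starts a new class. By the law for grades, this is well defined and classes are convex. Two present inside marks are in different classes exactly when their grade is $j$. Colour each node by its last annotated state. There are at most $m2^K(a+2)^v$ colours.

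Suppose that alternative 2 of Lemma 4.3 holds. Its path is a cycle of $\sigma$ with the same annotation at both ends. Pump the cycle together with its annotation. The copies of the monotone sequence join into a thread of inside marks with infinitely many jumps of grade $j$.

By (W2), there is an anchor $z$ that is eventually below this thread, at grade greater than $j$ from it. So $z$ is outside, and it is below the inside marks. A value thread below $z$ then has labels at most $a$, and these change strictly and monotonically infinitely often. This is impossible.

Hence alternative 1 gives a map $h$ with range in $\{1,\dots,R(a)\}$. Fix one for each such tree.

For $j=k$, use the tree of all plays of $\sigma$, without labels and with all marks inside. Alternative 2 would give a thread with infinitely many jumps of grade $k$. This violates (W2), since no grade exceeds $k$. So here $h$ has range in $\{1,\dots,c\}$.

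*The assignment.* Consider a maximal period of the actual play during which some mark is assigned to a given $(j+1)$-interval $I$, starting at $a$. Declare a mark inside if it is assigned to $I$. If $j<k$, label each number $x$ by $\min(x,a+1)$. As long as $(*_{j+1})$ holds, this period is an annotated path, because marks below the inside marks are placed below $a$. It thus follows a branch of the tree rooted at its first annotated state.

When a mark $u$ is announced, treat $j=k,k-1,\dots,1$ in turn. The invariant $(*_{k+1})$ is trivial. At stage $j$, the $(j+1)$-interval $I$ of $u$ is known, and $(*_{j+1})$ holds with $u$ included. So $u$ is a point of the tree for the current period of $I$. Assign it to the $h(u)$-th $j$-interval of $I$. The properties of $h$ give $(*_j)$ for pairs of marks in $I$, and $(*_{j+1})$ gives it for $u$ and a mark outside $I$. ∎

### 5.2 Lower bounds

**Lemma 5.2.** If Prover wins $G_k$, with $k$ finite, then (1) holds for some $c$ and $f$. If he wins $G_\omega$, then (1) holds for all $k$, with the same $c$ and $f$.

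*Proof.* Fix a winning strategy with $m$ states. In the case of $G_\omega$, let $k\ge1$ be arbitrary. Choose $c\ge2$ such that
$$mv2^v(w+1)^{3K}\le w^c-1\qquad\text{for all }w\ge2,$$
and put $\theta(w)=2^{w^c}$. Let $N\ge\max(k,2)$ and $w^*=F_{k+1}(N)$.

*Blocks and posts.* Call $[N,w^*)$ the $(k+1)$-block. For $j=k,\dots,1$, divide each $(j+1)$-block $[a,F_{j+1}(a))$ into $a+1$ consecutive $j$-blocks of the form $[a',F_j(a'))$. The first elements of the 1-blocks are the *posts*. The grade of two posts is the largest $j$ for which they lie in different $j$-blocks.

The posts divide the line into *cells*. Cell $w$ is the one immediately below post $w$, and cell $w^*$ is the one above the last post. The cell after cell $w$ is cell $2w+1$.

*A strategy for Refuter.* Her marks are copies of posts, with their order and grades, and $\top$ is the last post. In each round she goes through all posts in increasing order. She announces the current post if it is absent. She then erases the preceding post, unless a value lies in one of the two cells that it bounds.

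A value is in cell $w$ if $w$ is the first post found above it, and in cell $w^*$ if there is none. From then on, the posts bounding that cell remain present as long as the value does, so its cell never changes. She needs at most $2v$ marks from the previous round, $2v$ marks kept in this round, two current marks, and $\top$. This is within the limit $K$.

Consider the tree of all plays of this strategy against Prover's, branching over the choice of body atoms. An infinite branch would have infinitely many rounds, no mark thread and no grade thread, so Refuter would win it. Hence the tree is finite. Prover wins each branch, so the tree has the shape of a derivation of $g$, with all constraints true on the boards. It remains to turn its values into numbers.

*Each cell needs few numbers.* Fix a cell $w$, and let $L_t$ consist of the values of that cell present at node $t$. Partition the posts into *zones*:

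- each post at most $w$ is a zone by itself;
- the posts of each maximal block lying entirely above $w$ form a zone.

A block of the second kind is an immediate subblock of one of the $k$ divided blocks that contain $w$. Each of those has at most $w+1$ immediate subblocks. Since $k\le w$, there are at most $(w+1)^2$ zones.

Colour a node by its state, the zones of its marks, the numerical grades of consecutive marks, and the positions of the values that belong to cell $w$. There are at most $m2^v(w+1)^{3K}$ colours.

Suppose that alternative 2 of Lemma 4.3 holds. The orders at the two ends of the path have the same size but different elements. So a value is inserted along the path, and a round begins there. Pump this cycle. The resulting play satisfies (W1). Zones and numerical grades agree at the two ends, so they extend consistently to the whole play. In particular, (W3) holds.

Every mark thread of the pumped play eventually stays in one zone, and that zone has more than one post. If $w=w^*$ there is no such zone, so (W2) holds.

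Now let $w\ne w^*$. Cell $w$ is occupied at every node of the path. Just before the round mentioned above begins, it holds a value from an earlier round, so post $w$ is present. This post is not erased while the cell is occupied, so it is present at the end of the path. By equality of colours it is present at the beginning too, in the same position, and therefore throughout.

In the pumped play, post $w$ is thus never erased. The copies of the monotone sequence form a value thread below it, so it is an anchor. A mark thread eventually stays in some $j$-block above $w$. Its jumps then have grade less than $j$, while its marks have grade at least $j$ from $w$. So (W2) holds in this case too.

Refuter therefore wins the pumped play, a contradiction. Hence alternative 1 gives a map $h_w$ from the values of cell $w$ to $\{1,\dots,\theta(w)/2\}$ that is strictly increasing on every board.

*The derivation.* Give each value $x$ of cell $w$ the number
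$$\theta(w)/2+h_w(x)\ \in\ \big(\theta(w)/2,\ \theta(w)\big].$$
This preserves all comparisons. If $\mathit{in}(x)$ holds at the end of a round, then $x$ is in cell $N$, so $x\le\theta(N)$.

Suppose that $x\trianglelefteq y$ holds at the end of a round, with $y$ in cell $w$. Then $x$ is in cell $2w+1$ or lower. Otherwise the upper post of $y$ and the lower post of $x$ would be two marks between them. Thus
$$x\le\theta(2w+1)\le 2^{3^cw^c}\le y^{2\cdot3^c}.$$

We obtain a derivation in $M_{f,\theta(N)}$ for $f(a)=a^{2\cdot3^c}$. Its answer lies in cell $w^*$, so it is at least $2^{w^*}$. Finally, $c$ and $f$ depend only on $m$ and $v$. ∎

### 5.3 Computing the level

**Lemma 5.3.** If Refuter wins $G_\omega$, then she wins $G_k$ for some finite $k$.

*Proof.* Take a winning strategy with $m$ states. Apply Lemma 4.3 to its tree of plays, with the present grades as $L_t$ and the states as colours. Alternative 2 would give a cycle whose pumping violates (W3). So the grades can be replaced by numbers in $\{1,\dots,2^{mK}\}$ without changing their order on any board. The rules and the winning condition depend only on that order. We obtain a winning strategy for $k=2^{mK}$. ∎

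*Proof of Theorem 3.3.* Inequality (1) excludes level at most $k$. For $k=1$, the number $2^{F_2(N)}$ is not polynomially bounded in $2^{N^c}$. For $k\ge2$, a bound of level $k$ would give $\Gamma_f(2^{N^c})\le F_k^e(N)$ for a constant $e$, and this is less than $F_{k+1}(N)$ for $N\ge e$.

By determinacy and Lemmas 5.1 and 5.2, the level is at most $k$ exactly when Refuter wins $G_k$. With Lemma 5.3, the level is finite exactly when she wins $G_\omega$. This gives parts 2 and 3. To compute the level, solve $G_\omega$. If Refuter wins it, solve $G_1,G_2,\dots$ until she wins again. The EXPTIME upper bounds follow from Lemma 4.2.

For hardness, recall that it is EXPTIME-hard to decide whether a function-free definite program with two constants derives a propositional atom $\mathit{acc}$ (Dantsin et al. 2001). Replace the constants by two extra arguments $x_0<x_1$ of every predicate, and constrain each variable to equal one of them. Then add the clause $g(y)\leftarrow\mathit{acc}(x_0,x_1)$, with $y$ unconstrained. The level is $\omega$ if $\mathit{acc}$ is derivable, and 1 otherwise. ∎

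## 6 The class FPR

Let $P$ be a normal program. The *vectors* of a rule $R$ are its single variables and all selections of its atoms. Introduce a size variable $[\vec t\,]$ for each vector $\vec t$. The *description* $\varphi_R$ is the conjunction of the following constraints.

- **(D1)** The size variables are ordered, with ties, in one of the ways in which the norms of the vectors can be ordered when the variables of $R$ are given positive integer sizes.
- **(D2)** For each $\vec t$, either $\mathit{in}([\vec t\,])$ holds, or $[\vec t\,]\trianglelefteq[X]$ for some variable $X$ of $\vec t$.
- **(D3)** If every variable of $\vec t$ occurs more often in $\vec u$ than in $\vec t$, then $[\vec t\,]\le[\vec u\,]$ or $\mathit{in}([\vec t\,])$.

Constraint (D1) is a finite disjunction, computable by integer linear programming. Constraint (D2) expresses binding propagation. Constraint (D3) expresses the "almost never larger" comparison of Baselice and Bonatti.

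For an atom $B$, let $\langle B\rangle$ be the atom with the same predicate whose arguments are the size variables of all selections of $B$. Let $\mathit{live}_R$ consist of $\varphi_R$ and the atoms $\langle B\rangle$ for the positive body atoms $B$ of $R$.

The size program $S_P$ has the following clauses for each rule $R$ with head $A$ and each atom $B$ in its body:
$$\langle A\rangle\leftarrow\mathit{live}_R,\qquad \mathit{dep}_e(\langle A\rangle,\langle B\rangle)\leftarrow\mathit{live}_R .$$
Here $e=1$ if $B$ is negated and $e=0$ otherwise. Facts contribute only the first clause. In addition, $S_P$ has the clauses
$$
\begin{array}{ll}
\mathit{dep}_{(e+e')\bmod 2}(\alpha,\gamma)\leftarrow\mathit{dep}_e(\alpha,\beta),\mathit{dep}_{e'}(\beta,\gamma), &
\mathit{rel}(\alpha)\leftarrow\mathit{in}(\alpha),\\
\mathit{rel}(\beta)\leftarrow\mathit{rel}(\alpha),\mathit{dep}_e(\alpha,\beta), &
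\mathit{rel}(\alpha)\leftarrow\mathit{dep}_1(\alpha,\alpha),\\
g(y)\leftarrow\mathit{rel}(\alpha).
\end{array}
$$
The letters $\alpha,\beta,\gamma$ stand for tuples of size variables, with separate copies of $\mathit{dep}$ and $\mathit{rel}$ for each choice of predicates. The constraint $\mathit{in}(\alpha)$ applies to all entries of $\alpha$, and $y$ is the entry for the complete selection.

**Definition 6.1.** The *level* of $P$ is that of $S_P$. The class FPR consists of the normal programs of finite level.

**Example 6.2.** Consider the program
$$
\begin{array}{l}
\mathit{app}([\,],L,L).\qquad \mathit{app}([X|A],L,[X|B])\leftarrow\mathit{app}(A,L,B).\\
\mathit{rev}([\,],[\,]).\qquad \mathit{rev}([X|Y],Z)\leftarrow\mathit{rev}(Y,W),\mathit{app}(W,[X],Z).\\
\mathit{win}([X|Y])\leftarrow\mathit{rev}(Y,W),\ \mathtt{not}\ \mathit{win}(W).\\
\mathit{bad}\leftarrow\mathit{win}([a,b]),\ \mathtt{not}\ \mathit{bad}.
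\end{array}
$$
It is not in FP2, even without the last rule, because $\mathit{win}$ recurses on a local variable.

By induction, (D1) implies that the third argument of $\mathit{app}$ is smaller than the first two together. It follows that the second argument of $\mathit{rev}$ is no larger than the first. So the argument of $\mathit{win}$ decreases, and the only odd cycle is at $\mathit{bad}$. Every single argument of a relevant tuple stays at most $n$, and (D2) bounds the complete entry by $f(n)$. The level is 1.

### 6.1 Inference in FPR

Let $U$ be the least model of $P$ with its negative literals deleted. A ground rule is *live* if its positive body is contained in $U$. The other rules never fire in the least model of a reduct, so deleting them preserves the stable models.

In the dependency graph of the live rules, let $V_n$ be the set of atoms reachable, in zero or more steps, from an odd-cyclic atom or from an atom of norm at most $n$.

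**Theorem 6.3.** Membership in FPR is decidable, and the level of a member is computable. If $P$ has finite level $k$, then:

1. its live rules form a finitary ground program;
2. the norms of the atoms in $V_n$ have a computable bound $B(n)$ of level at most $k$;
3. its odd-cyclic atoms, in the graph of the live rules, are computable, and consistency and ground credulous and skeptical inference are decidable, uniformly in $P$.

*Proof.* The first sentence follows from Theorem 3.3.

Let $\mu\ge1$ bound the norms of all vectors of $P$. Take $f(a)=\mu a$ and $n\ge\mu^2$, which suffices because $V_n$ grows with $n$. The norms in any ground instance of $R$ satisfy (D1) and (D2). For (D3), suppose that the instance of $\vec t$ is larger than that of $\vec u$. Each variable of $\vec t$ has an extra occurrence in $\vec u$, so the sizes of these variables sum to less than $|\vec t\,|$. The instance of $\vec t$ therefore has norm at most $\mu^2$.

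By induction on derivations, $M_{f,n}$ contains the size tuple of each atom in $U$, and it contains $\mathit{rel}$ of the size tuple of each atom in $V_n$. Theorem 3.3 now gives part 2. Every atom belongs to some $V_n$, and each $V_n$ is finite, so part 1 follows.

Let $P'$ be the finite set of ground rules all of whose atoms have norm at most $B(n)$. A rule that is live in $P'$ is live in $P$. Conversely, let a rule be live in $P$, with head in $V_n$. Its atoms lie in $V_n$, and so do all atoms in the derivations of its positive body. So it is live in $P'$. Hence the odd-cyclic atoms, the set $V_n$, and the set $P_n$ of live rules with heads in $V_n$ can all be computed from $P'$.

The set $V_n$ is closed under dependency. After partial evaluation by any stable model of $P_n$, the remaining live rules have no odd cycle, and each atom reaches finitely many atoms. By the two facts of Section 2, the stable models of $P_n$ are exactly the restrictions to $V_n$ of those of $P$. So $P_n$ decides consistency and all ground queries whose atoms have norm at most $n$. ∎

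The level is an upper bound for $P$ itself, and it is exact for the description of $P$. Indeed, for any $f$ and $n$, form a ground program by replacing the atoms of each rule $R$ by their size tuples, once for each solution of $\varphi_R$. This program satisfies the same descriptions. The sizes of its relevant atoms have supremum $\Gamma_f(n)$, so the lower bounds of Theorem 3.3 apply to it.

### 6.2 FP2 is contained in FPR

We recall what is needed from the definition of FP2, reading its term comparisons through their characterization by occurrence counts (Baselice and Bonatti 2010, Theorem 3.1). Each predicate has sets of argument positions $\pi\subseteq\tau$. Each strongly connected component of the predicate dependency graph is of one of two kinds.

- In a *decreasing* component, the $\pi$-selection of each recursive call is strictly smaller than that of the head.
- In an *almost never increasing* component, there is no odd cycle. For each recursive call, $\pi$ selects all arguments of the call and of the head. Either the call is never larger than the head, or the two satisfy the premise of (D3).

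Moreover, every variable of a rule occurs in the $\tau$-selection of the head or in a positive literal. The body can be ordered so that each variable in the $\tau$-selection of a literal occurs in the $\tau$-selection of the head or in an earlier positive literal.

**Proposition 6.4.** FP2 is strictly contained in FPR.

*Proof.* Let $P$ be in FP2, and fix $f$. Call an assignment that satisfies $\mathit{live}_R$ in $M_{f,n}$ an *instance* of $R$. We first find a monotone function $H(b)\ge b$, primitive recursive in $b$ and $n$, that bounds all size variables of an instance whose head has $\tau$-entry at most $b$. We use induction on the components.

Let $J(b)\ge\max(n,f(b))$ be such a bound for the lower components, and let $e$ bound the length of rule bodies. Process the positive literals in the order above. By (D2), one application of $J$ to the bound on the variables seen so far bounds the $\tau$-entry of the next literal. If that literal belongs to a lower component, a second application bounds all its variables. If it is a recursive call in an almost never increasing component, its $\tau$-entry already does. A final application bounds all vectors. So $J^{2e+1}$ works for almost never increasing components.

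For a decreasing component, we claim that $J^{(2e+1)^r}(b)$ works for instances whose head has $\pi$-entry less than $r$. This is vacuous for $r=0$. In the step to $r+1$, each literal costs at most $1+(2e+1)^r$ applications of $J$, and
$$e\big(1+(2e+1)^r\big)+1\le(2e+1)^{r+1}.$$
Since the $\pi$-entry is at most $b$, we can take $r=b+1$. This gives $H$.

Now consider a dependency path that enters a component with entries at most $b$. In a decreasing component it makes at most $b$ steps, each bounded by $H$. In an almost never increasing component its entries stay at most $\max(n,b)$, by (D1) and (D3). The path meets a bounded number of components. So all tuples reachable from tuples with entries at most $n$ have a primitive recursive bound.

Finally, $\mathit{dep}_1(\alpha,\alpha)$ is never derived. A closed path stays in one component. It cannot exist in a decreasing component, and it cannot be odd in the other kind. Thus every $\Gamma_f$ has a primitive recursive bound, and part 3 of Theorem 3.3 excludes level $\omega$. Strictness is shown by Example 6.2. ∎

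## 7 Two limits

Theorem 6.3 computes odd-cyclic atoms within FPR. Baselice and Bonatti note that no such algorithm was known for finitary programs in general. None exists.

**Theorem 7.1.** No algorithm decides the consistency of every finitary normal program, and none lists the odd-cyclic atoms of every such program and then halts. This holds even for programs without local variables whose dependency graph has at most one cycle.

*Proof.* Take a deterministic two-counter machine with initial state $q_0$ and a halting state $h$ that has no instruction. Use the signature $\{0,s\}$. Translate an increment of the first counter into
$$c_q(X,Y,s(T),W)\leftarrow c_{q'}(s(X),Y,T,s(W)).$$
Translate a test-and-decrement into
$$c_q(0,Y,s(T),W)\leftarrow c_{q'}(0,Y,T,s(W)),\qquad c_q(s(X),Y,s(T),W)\leftarrow c_{q''}(X,Y,T,s(W)).$$
Treat the second counter in the same way, and add
$$c_h(X,Y,0,W)\leftarrow\mathtt{not}\ c_{q_0}(0,0,W,0).$$

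Each ground atom has at most one outgoing edge. Every edge preserves the sum $N$ of the last two arguments. Positive edges decrease the third argument, and negative edges lead to $I_N=c_{q_0}(0,0,N,0)$. So the path from any atom ends or reaches $I_N$, and the path from $I_N$ ends or returns to $I_N$. Hence each atom reaches finitely many atoms.

The path from $I_N$ returns exactly when the machine, started with empty counters, halts after exactly $N$ steps. There is therefore at most one cycle, and the program is finitary.

If the machine halts, the cycle has exactly one negative edge and is closed under dependency. Its rules have no stable model, so the program has none. If the machine does not halt, there is no cycle, and a stable model exists. ∎

The second limit concerns our treatment of constants, which are hidden in $f$. Consider *loop programs* built from the assignments $X:=0$, $X:=Y$, $X:=Y+1$ and $X:=Y+Z$ by sequencing, nondeterministic choice, and loops that repeat their body at most $X$ times. These programs have no tests. Without increments, it is decidable whether all computed values are polynomially bounded in the inputs (Ben-Amram et al. 2008; Ben-Amram 2010). To our knowledge the case with increments has been open (see Ben-Amram and Kristiansen 2012).

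**Theorem 7.2.** Polynomial boundedness of these loop programs is undecidable.

*Proof.* For a finite set $\Sigma$ of square matrices, let $s_r$ be the largest $\infty$-norm of a product of $r$ members. The joint spectral radius is $\rho=\inf_{r\ge1} s_r^{1/r}$. For nonnegative rational matrices, it is undecidable whether $\rho\le1$ (Blondel and Tsitsiklis 2000). If $\rho\le1$, then $s_r$ is polynomially bounded in $r$ (see Jungers 2009).

Let $q$ be a common denominator of the entries. Reset $Z_1,\dots,Z_q$, and repeat the following at most $Y$ times:
$$T:=Z_q+1;\quad Z_q:=Z_{q-1};\quad\dots;\quad Z_2:=Z_1;\quad Z_1:=T.$$
The largest possible final value of $Z_1$ is $\lceil Y/q\rceil$. Together with additions, this gives for each $A\in\Sigma$ a program that replaces a vector $\vec x$ by a vector at most $\lceil A\vec x\rceil$, with equality possible.

Start from the all-ones vector, and run a nondeterministic choice of these programs at most $N$ times. The largest attainable entry lies between $s_N$ and $s_0+\dots+s_N$, and intermediate values exceed the upper bound by at most a constant factor. Since $s_N\ge\rho^N$, growth is polynomial exactly when $\rho\le1$. ∎

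## 8 Related work

FP2 (Baselice and Bonatti 2010) is the starting point of this paper, and our descriptions are built from its norms, selections and comparisons. The two classes compare as follows.

- FP2 needs one measure per predicate that behaves well in every recursive call. FPR uses all selections, including comparisons that are derived recursively.
- FP2 excludes odd cycles and regains them by composition. FPR admits finitely many odd-cyclic atoms and finds them.
- FP2 is a sufficient condition for finiteness. FPR is an exact condition for primitive recursive growth of the size abstraction.
- Recognizing FPR is more expensive, since the number of selections is exponential in the arity.

Finitely ground programs (Calimeri et al. 2008) and FDNC programs (Šimkus and Eiter 2007) obtain decidability from finite groundings and from tree-shaped models, respectively. We do not claim that FPR contains either class.

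The ingredients of size programs are classical. Finiteness and monotonicity constraints for Horn clauses go back to Ramakrishnan et al. (1987); see also Sagiv and Vardi (1989). Threads come from size-change termination (Lee et al. 2001). The use of a decreasing argument to anchor an increasing one appears in Glenstrup and Jones (2005). The closest results on growth rates are the following.

- Ben-Amram (2002) characterizes the functions computed by size-change terminating programs as the multiply recursive ones. Kristiansen and Niggl (2004) derive Grzegorczyk upper bounds from a syntactic measure of loop programs. These results describe classes of programs, whereas Theorem 3.3 finds the least level of each given abstraction.
- Ben-Amram and Vainer (2012) decide bounded termination for transition systems with monotonicity constraints. Colcombet et al. (2014) compute exact polynomial exponents for size-change systems. These models have no nested recursion and no counterpart of $\trianglelefteq$, and their finite bounds are always polynomial.
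- Ben-Amram et al. (2008) decide polynomial growth for loop programs with exact sums and products. Their arithmetic is finer than ours at the polynomial level. Their language has no recursion or comparisons, and their analysis does not separate the higher levels.
- Kučera et al. (2020) locate the termination time of vector addition systems with states in the Grzegorczyk hierarchy. Those systems have exact increments, but no comparisons between counters and no recursion.

Replacing a quantitative question by an $\omega$-regular game, and extracting bounds from a finite-memory strategy, is an idea we take from Bojańczyk (2015). Exibard et al. (2021) realize order constraints over $\mathbb N$ during a play by bounding their chains. The halving argument in Lemma 4.3 is the usual one for the tree-depth of a path. Our additions are the graded marks and condition (W2), which make one family of games match the levels of the hierarchy.

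## 9 Summary and conclusions

For Horn clauses with size comparisons and polynomial bounds, primitive recursive growth is decidable, and its least Grzegorczyk level is computable. Beyond the finite levels, growth jumps to at least Ackermannian. The resulting class FPR strictly extends FP2, handles odd cycles, and supplies each member with a bound on its relevant atoms whose level is optimal for its description.

Exactness is relative to the abstraction. A particular program may grow more slowly than its description allows, and our lower bounds use polynomials of high degree, although term constructors increase norms only linearly. We have not determined what happens when $f$ must be linear. Other directions for further work are a classification of the programs of level $\omega$ and an extension to disjunctive rules.
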